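# A short proof of the averaged LMC FI lower bound

Claude

*Autonomous unpublished manuscript*

## 1 Setting and main results

Consider a target $\pi\propto\exp(-V)$ on $\mathbb R^d$ whose potential $V\in C^2(\mathbb R^d)$ satisfies

$$\int_{\mathbb R^d}\mathrm e^{-V(x)}\,\mathrm dx<\infty\qquad\text{and}\qquad\sup_{x\in\mathbb R^d}\|\nabla^2V(x)\|_{\mathrm{op}}\le\beta\,.\tag{1.1}$$

Draw $\hat X_0\sim\mu_0$ independently of a standard Brownian motion $B$. Interpolated Langevin Monte Carlo (LMC) with step size $h>0$ is the process

$$\hat X_{nh+u}=\hat X_{nh}-u\nabla V(\hat X_{nh})+\sqrt2\,(B_{nh+u}-B_{nh})\,,\qquad n=0,1,\dots,\quad 0\le u\le h\,.\tag{1.2}$$

After $N$ steps, averaged LMC returns a sample from

$$\bar\mu_{N,h}:=\frac1{Nh}\int_0^{Nh}\operatorname{law}(\hat X_t)\,\mathrm dt\,.$$

Its error is measured by the relative Fisher information $\mathsf{FI}(\mu\,\|\,\pi)=\mathbb E_\mu\|\nabla\log f\|^2$, where $f=\mathrm d\mu/\mathrm d\pi$. Precisely, this is $4\int\|\nabla\sqrt f\|^2\,\mathrm d\pi$ when $f$ exists and $\sqrt f$ has a weak gradient in $L^2(\pi)$, and $+\infty$ otherwise. Denote the worst-case error by

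$$\mathcal F(N,h):=\sup\bigl\{\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\;:\;V\text{ satisfies (1.1)},\ \mathsf{KL}(\mu_0\,\|\,\pi)\le K_0\bigr\}\,.$$

**Theorem 1.1 (Lower bound at every step size).** For all integers $N,d\ge1$ and all $K_0,\beta,h>0$,

$$\mathcal F(N,h)\ge\max\Bigl\{\frac{K_0}2\min\Bigl\{\beta,\frac1{Nh}\Bigr\},\ \frac{\beta^2dh}{2100}\Bigr\}\,.\tag{1.3}$$

This contains the main theorem of the note [Note26]. That theorem asserts (1.3), with an unspecified universal constant $c$, for $h\le c_0/\beta$, and asserts $\mathcal F(N,h)\ge c\beta d$ for $h\ge c_0/\beta$. In the second range $\beta^2dh\ge c_0\beta d$, so (1.3) gives both assertions for any $c_0\in(0,1]$, with $c=c_0/2100$.

The proof in [Note26] is the only earlier one we know of, and we borrow several of its ideas. These are the Stein inequality, the shifted Gaussian for the first term, and, for the second term, a cosine ripple of wavelength of order $\sqrt h$, started at the target, followed through Fourier coefficients, and tested against a sine. Ripples at this scale are also used in [CCLZ26] for Wasserstein lower bounds on the Heun scheme.

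The simplification is in the second term. In [Note26], an auxiliary chain on the circle is expanded in the amplitude of the ripple, with remainders uniform in time. The result is carried to $\mathbb R^d$ by Poisson summation and a weak limit in which a quadratic confinement vanishes. Large steps then require a third instance. Two changes remove all of these steps.

- We confine with a potential of *bounded slope*. A one-line induction then bounds the characteristic function of the actual chain on $\mathbb R^d$, for every $h$.
- We take the frequency of the ripple to be a *large* constant multiple of $h^{-1/2}$. The triangle inequality then suffices, and no leading coefficient has to be computed.

The resulting instance is explicit and does not depend on $N$.

The matching upper bound is due to Balasubramanian, Chewi, Erdogdu, Salim, and Zhang [BCESZ22, Section 4]. It plays no part in the proof of Theorem 1.1.

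**Proposition 1.1 (Upper bound, [BCESZ22]).** If $0<h<1/(6\beta)$, then $\mathcal F(N,h)\le 2K_0/(Nh)+8\beta^2dh$.

The two corollaries of [Note26] follow with explicit constants.

**Corollary 1.1.** If $d/N\le K_0\le dN/10$, then

$$\frac\beta{65}\sqrt{\frac{dK_0}N}\le\inf_{h>0}\mathcal F(N,h)\le8\beta\sqrt{\frac{dK_0}N}\,.$$

**Corollary 1.2.** If $0<\varepsilon^2<\beta K_0/2$ and $\mathcal F(N,h)\le\varepsilon^2$ for some $h>0$, then

$$N\ge\frac{\beta^2dK_0}{4200\,\varepsilon^4}\,.$$

These bounds concern averaged LMC only. Query lower bounds for general algorithms are proved in [CGLL23], and the proximal sampler achieves accuracy dependence $\widetilde O(\varepsilon^{-2})$ [CW26].

## 2 A Stein bound in Fourier form

We need the Stein inequality only for the test functions $x\mapsto\mathrm e^{\mathrm i\xi x_j}$.

**Lemma 2.1 (Stein bound).** Let $V$ satisfy (1.1), and let $\mu$ be a probability measure with $\mathbb E_\mu\|\nabla V\|<\infty$. For every $\xi\in\mathbb R$,

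$$\mathsf{FI}(\mu\,\|\,\pi)\ge\sum_{j=1}^d\Bigl|\mathbb E_\mu\bigl[(\partial_jV-\mathrm i\xi)\,\mathrm e^{\mathrm i\xi x_j}\bigr]\Bigr|^2\,.\tag{2.1}$$

*Proof.* We may assume that the left side is finite. Then $s:=\nabla\log(\mathrm d\mu/\mathrm d\pi)$ lies in $L^2(\mu)$, and the density of $\mu$ has the integrable weak derivatives $\partial_j\mu=(s_j-\partial_jV)\,\mu$. The rule for the Fourier transform of a derivative, $\int\mathrm e^{\mathrm i\xi x_j}\,\partial_j\mu=-\mathrm i\xi\int\mathrm e^{\mathrm i\xi x_j}\mu$, therefore reads

$$\mathbb E_\mu\bigl[(\partial_jV-\mathrm i\xi)\,\mathrm e^{\mathrm i\xi x_j}\bigr]=\mathbb E_\mu\bigl[s_j\,\mathrm e^{\mathrm i\xi x_j}\bigr]\,.$$

The squared modulus of the right side is at most $\mathbb E_\mu s_j^2$. Sum over $j$. □

## 3 The finite-time term

We use the Gaussian instance of [Note26]. Put $\alpha:=\min\{\beta,1/(Nh)\}$, pick $m\in\mathbb R^d$ with $\alpha\|m\|^2=2K_0$, and take

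$$V(x)=\frac\alpha2\,\|x\|^2\,,\qquad\mu_0=\mathcal N(m,\alpha^{-1}I_d)\,.$$

Then (1.1) holds and $\mathsf{KL}(\mu_0\,\|\,\pi)=K_0$. For $t=nh+u$ with $0\le u\le h$, taking expectations in (1.2) gives

$$\mathbb E\hat X_t=(1-\alpha u)(1-\alpha h)^n\,m\,.$$

Since $\alpha h\le1$, Bernoulli's inequality shows that the coefficient of $m$ is at least $(1-\alpha u)(1-\alpha nh)\ge1-\alpha t$. Its average over $t\in[0,Nh]$ is thus at least $1-\alpha Nh/2\ge1/2$. Lemma 2.1 with $\xi=0$ yields

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\ge\alpha^2\,\bigl\|\mathbb E_{\bar\mu_{N,h}}x\bigr\|^2\ge\frac{\alpha^2\|m\|^2}4=\frac{\alpha K_0}2\,.\tag{3.1}$$

## 4 The discretization term

During a step the drift is frozen, while the noise damps high frequencies exponentially fast. We first quantify this for any potential with bounded gradient, and then choose a target that oscillates at a damped frequency.

### 4.1 Damping of high frequencies

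**Lemma 4.1 (Fourier decay of the output).** Let $V$ satisfy (1.1) and $|\partial_jV|\le G$ everywhere for all $j$, and let $\mu_0=\pi$. For all $N\ge1$, $h>0$, $\xi>0$, and $1\le j\le d$,

$$\bigl|\mathbb E_{\bar\mu_{N,h}}\mathrm e^{\mathrm i\xi x_j}\bigr|\le\frac1{\xi^2h}\min\Bigl\{1,\frac{2G}\xi\Bigr\}\,.\tag{4.1}$$

*Proof.* Let $\hat X_t^j$ be the $j$th coordinate of $\hat X_t$, and put $\varphi(t):=|\mathbb E\exp(\mathrm i\xi\hat X^j_t)|$. The Brownian increment in (1.2) is independent of $\hat X_{nh}$, and $|\mathrm e^{\mathrm i\theta}-1|\le|\theta|$ for real $\theta$. Hence, for $0\le u\le h$,

$$\begin{aligned}\varphi(nh+u)&=\mathrm e^{-\xi^2u}\,\Bigl|\mathbb E\exp\bigl(\mathrm i\xi\hat X^j_{nh}-\mathrm i\xi u\,\partial_jV(\hat X_{nh})\bigr)\Bigr|\\&\le\mathrm e^{-\xi^2u}\min\bigl\{1,\ \varphi(nh)+\xi uG\bigr\}\,.\end{aligned}\tag{4.2}$$

We claim that $\varphi(nh)\le G/\xi$ for all $n$. For $\mu=\pi$, every summand in (2.1) must vanish, so $\xi\varphi(0)=|\mathbb E_\pi[\partial_jV\,\mathrm e^{\mathrm i\xi x_j}]|\le G$. If the claim holds at $n$, then (4.2) gives

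$$\varphi(nh+h)\le\frac G\xi\,(1+\xi^2h)\,\mathrm e^{-\xi^2h}\le\frac G\xi\,,$$

which completes the induction.

Insert the claim into (4.2) and integrate, extending the range of $u$ to $[0,\infty)$:

$$\int_0^h\varphi(nh+u)\,\mathrm du\le\int_0^\infty\mathrm e^{-\xi^2u}\min\Bigl\{1,\frac G\xi\,(1+\xi^2u)\Bigr\}\,\mathrm du\le\frac1{\xi^2}\min\Bigl\{1,\frac{2G}\xi\Bigr\}\,.$$

Summing over the $N$ steps and dividing by $Nh$ gives (4.1). □

### 4.2 An oscillating target with bounded gradient

Let $U(y):=\sqrt{1+y^2}-4\cos y$. The first two derivatives of $\sqrt{1+y^2}$ are at most $1$ in absolute value, so

$$|U'|\le5\,,\qquad|U''|\le5\,,\qquad U'(y)\sin y\ge4\sin^2y-1=1-2\cos2y\,.\tag{4.3}$$

Set

$$\omega:=\sqrt{\frac{21}h}\,,\qquad a:=\frac\beta{5\omega}\,,\qquad V(x):=\frac a\omega\sum_{j=1}^dU(\omega x_j)\,,\qquad\mu_0:=\pi\,.$$

The Hessian of $V$ is diagonal, with entries of absolute value at most $5a\omega=\beta$. The function $\mathrm e^{-V}$ is integrable because $U(y)\ge|y|-4$. Thus (1.1) holds, and $\mathsf{KL}(\mu_0\,\|\,\pi)=0\le K_0$. Since $\partial_jV(x)=aU'(\omega x_j)$, Lemma 4.1 applies with $G=5a$. At the frequencies $2\omega$ and $\omega$ it gives

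$$\mathbb E\cos(2\omega x_j)\le\frac1{4\omega^2h}=\frac1{84}\qquad\text{and}\qquad\omega\,\mathbb E\cos(\omega x_j)\le\frac{2G}{\omega^2h}=\frac{10a}{21}\,,$$

where the expectations here and in the next display are under $\bar\mu_{N,h}$. By (4.3),

$$\begin{aligned}\operatorname{Im}\mathbb E\bigl[(\partial_jV-\mathrm i\omega)\,\mathrm e^{\mathrm i\omega x_j}\bigr]&=a\,\mathbb E\bigl[U'(\omega x_j)\sin(\omega x_j)\bigr]-\omega\,\mathbb E\cos(\omega x_j)\\&\ge a\Bigl(1-\frac2{84}\Bigr)-\frac{10a}{21}=\frac a2\,.\end{aligned}$$

Lemma 2.1 with $\xi=\omega$ now shows that

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\ge\frac{da^2}4=\frac{\beta^2dh}{2100}\,.\tag{4.4}$$

The bounds (3.1) and (4.4) both hold for every $h>0$, and together they prove Theorem 1.1. □

## 5 Consequences

When $Nh\ge1/\beta$, multiplying the two lower bounds in (1.3) eliminates $h$:

$$\mathcal F(N,h)^2\ge\frac{\beta^2dK_0}{4200\,N}\,.\tag{5.1}$$

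When $Nh<1/\beta$, the first of them reads $\mathcal F(N,h)\ge\beta K_0/2$.

*Proof of Corollary 1.1.* The assumption $K_0\ge d/N$ gives $K_0\ge\sqrt{dK_0/N}$, and $4200<65^2$. The lower bound therefore holds in both cases above. The assumption $K_0\le dN/10$ makes $h=\frac1{2\beta}\sqrt{K_0/(dN)}$ admissible in Proposition 1.1, and this step size yields the upper bound. □

*Proof of Corollary 1.2.* The inequality $\mathcal F(N,h)\le\varepsilon^2<\beta K_0/2$ excludes $Nh<1/\beta$. Hence (5.1) applies, and its left side is at most $\varepsilon^4$. □
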